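# An Iterated-Logarithm Law for the Online Magician's Problem with Multiple Workers and Deferred Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what the observability of task costs is worth to a magician with $L$ workers, each of budget $K$. An oblivious adversary presents tasks online. Each task has a set of eligible workers and an independent random cost in $[0,1]$ that does not depend on the worker, and the expected costs fit the budgets fractionally. Acceptance is irrevocable, but the assignment of accepted tasks may be revised.

Fix a competitive ratio $\gamma\in(0,1)$ and let $I(\gamma)=\gamma-1-\ln\gamma$. A budget independent of $L$ suffices when all cost distributions are known in advance. We prove that the necessary and sufficient budget is $(1+o(1))\ln\ln L/I(\gamma)$ when each distribution is revealed on arrival, and $(1+o(1))\ln L/I(\gamma)$ when it is never revealed. More generally, if $K\to\infty$ and $K=(\ln L)^{o(1)}$, the optimal ratio $\alpha$ with distributions revealed on arrival satisfies $K\,I(\alpha)=(1+o(1))\ln\ln L$. A polynomial-time algorithm that uses only the mean of each arriving distribution attains this law.

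## 1 INTRODUCTION

In the Generalized Magician's Problem (GMP) of Alaei et al. [2013], tasks with random costs arrive one at a time, and their expected costs sum to at most a budget $K$. Every task can be accepted with probability $1-K^{-1/2}$ without exceeding the budget. Wu et al. [2025] extend GMP to multiple workers. They single out its *staged observability* as its distinguishing feature: a cost is first unknown, then known in distribution when the task arrives, and finally known exactly.

This raises the question of what the middle stage is worth. Is a distribution seen on arrival as good as one known in advance? Is it much better than none? A single pooled budget hardly separates these cases. Even without distributions, independent thinning gives the ratio $1-O(\sqrt{\ln K/K})$.

In this paper, we give each worker its own budget and each task a set of eligible workers. The decision maker must accept or reject immediately, but may settle the assignment later. We call this the Generalized Magician's Problem with Deferred Assignment (GMPDA). Examples are flexible bookings that are assigned after the sale [Gallego and Phillips, 2004] and jobs whose cost can be billed to any of several accounts.

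The difficulty is that the right assignment of the expected load depends on future tasks. Whenever the plan changes, past random fluctuations can be pushed onto workers that are needed later. We show that this effect is unavoidable, and we find its size.

**Main Results.** All results assume an oblivious adversary, equal budgets, and independent costs in $[0,1]$ that do not depend on the worker.

- **Algorithm.** With means revealed on arrival, the Auction-Guided Admission (AGA) algorithm has competitive ratio $1-O\big(\sqrt{(\ln\ln L+\ln K)/K}\big)$ for all $K\ge9$ and $L\ge3$.

- **Optimality.** If $K\to\infty$ and $K=(\ln L)^{o(1)}$, both the optimal ratio and the guarantee of AGA satisfy
$$\alpha e^{1-\alpha}=(\ln L)^{-(1+o(1))/K}.$$
If also $K/\ln\ln L\to\infty$, this says that $1-\alpha=(1+o(1))\sqrt{2\ln\ln L/K}$. The impossibility result needs only 0-1 costs and at most two eligible workers per task.

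- **Value of observability.** For fixed $\gamma\in(0,1)$ and $L\to\infty$, the least budget that permits ratio $\gamma$ is given below. The first row follows from Alaei et al. [2013].

| Cost distributions are | Least budget per worker |
|---|---|
| known in advance | at most $\lceil(1-\gamma)^{-2}\rceil$ |
| revealed on arrival | $(1+o(1))\ln\ln L/I(\gamma)$ |
| never revealed | $(1+o(1))\ln L/I(\gamma)$ |

For $1\ll K\ll\ln\ln L$, the optimal ratio therefore tends to 1 in the first row and to 0 in the second. For $\ln\ln L\ll K\ll\ln L$, it tends to 1 in the second row and to 0 in the third.

## 2 RELATED WORK

### 2.1 MP, GMP, AND GMPMW

Alaei [2014] introduced the Magician's Problem (MP) with 0-1 costs, and Jiang et al. [2022] found its optimal ratio. In MP, advance knowledge of the distributions does not improve the worst-case ratio. Alaei et al. [2013] treat costs in $[0,1]$. They handle several budgets by first solving a linear program, which requires advance knowledge.

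In the GMP with Multiple Workers (GMPMW) of Wu et al. [2025], workers differ in costs and rewards and share one budget. In GMPDA they differ in eligibility and have separate budgets. Neither model contains the other.

### 2.2 ONLINE CONTENTION RESOLUTION

With 0-1 costs, GMPDA asks for an online contention resolution scheme (OCRS) for the $K$-fold union of a transversal matroid. When the marginals are known in advance, every matroid has a constant-factor OCRS [Feldman et al., 2021, Lee and Singla, 2018]. Every $K$-fold union then has one with factor $1-O(\sqrt{\ln K/K})$ [Alon et al., 2025]. Feldman et al. [2025] and Dughmi et al. [2026] replace the marginals with samples.

The closest work on observability is that of Fu et al. [2022]. They rule out a constant factor for transversal matroids when the marginals are never revealed. Our lower bound for that case uses their graph and their idea of hiding one heavy batch, and adds a stopped change of measure to obtain the sharp constant. We know of no earlier determination of the budget needed when marginals are revealed on arrival.

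### 2.3 OTHER ONLINE ASSIGNMENT PROBLEMS

Naor et al. [2025] round fractional matchings that are supplied online, whereas here no assignment is supplied. Hathcock et al. [2024] maximize total value under online submodular constraints, which is a different objective from a guarantee for every task.

Our planning phase is an auction in the sense of Bertsekas [1988]. Its analysis is the expansion argument familiar from online assignment with recourse [Gupta et al., 2014, Bosek et al., 2014, Bernstein et al., 2018]. Counting connected witnesses is also classical [Beck, 1991, Vöcking, 2003]. Our step is to combine the two: a bound on the recourse of the fractional plan becomes a bound on the branching of the witnesses.

## 3 THE MAGICIAN'S PROBLEM WITH DEFERRED ASSIGNMENT

### 3.1 PROBLEM FORMULATION

There are $L\ge3$ workers, each with integer budget $K\ge1$. Task $t\in[T]$ has a nonempty eligible set $N_t\subseteq[L]$, a reward $u_t\in[0,1]$, and a cost $r_t\in[0,1]$ with distribution $\mathcal R_t$ and mean $\mu_t$. The costs are independent.

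The budgets suffice on average. That is, there exist numbers $y_{t,l}\ge0$, zero for $l\notin N_t$, with
$$\sum_l y_{t,l}=1\quad\forall t,\qquad\qquad\sum_t\mu_ty_{t,l}\le K\quad\forall l.\tag{1}$$
These numbers are not given to the decision maker.

Each task is irrevocably accepted or rejected on arrival. Its cost and reward are revealed just after it is accepted, and never otherwise. The budget constraint is hard. With probability one, it must always be possible to assign each accepted task to one eligible worker so that every worker's total realized cost is at most $K$. This assignment may change over time.

### 3.2 ONLINE ENVIRONMENT AND COMPETITIVE RATIO

An oblivious adversary fixes $T$ and all $(N_t,\mathcal R_t,u_t)$. We compare three levels of observability.

- **adv:** all pairs $(N_t,\mathcal R_t)$ are known in advance.
- **arr:** $(N_t,\mathcal R_t)$ is revealed when task $t$ arrives, as in GMP and GMPMW.
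- **none:** only $N_t$ is revealed when task $t$ arrives.

As in Wu et al. [2025], an algorithm is $\gamma$-competitive if, on every instance, its expected reward is at least $\gamma$ times the largest offline optimum over all cost realizations. Let $\alpha_{\rm arr}(L,K)$ be the supremum of the achievable ratios at level arr.

**Lemma 1.** *(Acceptance Probabilities) At each level, a $\gamma$-competitive algorithm exists if and only if some algorithm that ignores rewards accepts every task of every instance with probability at least $\gamma$.*

*Proof.* The offline optimum is at most $\sum_tu_t$, which gives one direction. Conversely, run a $\gamma$-competitive algorithm and report all rewards as zero. Through its decision on task $t$, it behaves as on the instance where $u_t=1$ and all other rewards are zero. That instance has optimum 1, so $t$ is accepted with probability at least $\gamma$. □

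We ignore rewards from now on. The function $I(\gamma)=\gamma-1-\ln\gamma$ decreases from $\infty$ to $0$ on $(0,1]$. It satisfies
$$1-\gamma\le\sqrt{2I(\gamma)},\tag{2}$$
and the ratio of the two sides tends to 1 as $\gamma\to1$.

**Remark 1.** Deferral is essential, by the argument of Azar et al. [1995]. Let $L=2^n$ and $W_0=[L]$, and let $W_{j+1}$ be a uniformly random half of $W_j$. In phase $j<n$, present $K|W_j|/2$ unit-cost tasks eligible for $W_j$. They fit on $W_j\setminus W_{j+1}$, so (1) holds. If assignments are irrevocable, the worker in $W_n$ receives expected load at least $\gamma K/2$ per phase. Hence $\gamma\le2/\log_2L$ for every $K$.

## 4 AUCTION-GUIDED ADMISSION (AGA) ALGORITHM DESIGN

AGA has one offline phase and three phases per task. It maintains a fractional plan for the expected costs, which gives each task a random *home*. Accepted tasks follow their homes whenever there is room. A worker is *full* if the tasks assigned to it have total cost greater than $K-1$.

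**Algorithm 1** Auction-Guided Admission

```
1: Compute p from Eq. (4).                        # Pre-Calculation
2: while task t arrives (N_t and its mean are observed) do
3:    Add the grains of t and run the auction.    # Planning
4:    Draw U_t and update all homes.
5:    while an accepted task is away from home    # Repair
         and its home is not full do
6:       Move that task to its home.
7:    Draw xi_t ~ Bernoulli(p).                   # Admission
8:    if xi_t = 1 and the home of t is not full then
9:       Accept t, assign it to its home, and observe its cost.
10:   else reject t.
```

### 4.1 PRE-CALCULATION PHASE

For 0-1 costs, set $\kappa=K$. For general costs, assume $K\ge9$ and set $\kappa=K-1-2\sqrt K$. Let
$$\Delta=(K+2)\big(1+(K+2)\ln L\big).\tag{3}$$
Choose $p\in(0,1)$, which exists by continuity, such that
$$\delta:=p^{\kappa}e^{(1-p)(K+2)}=\frac1{2e\Delta}.\tag{4}$$

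### 4.2 PLANNING PHASE

Let $\beta_t=2^{-\lceil2\log_2(t+1)\rceil}$, and let $w_t$ be the least positive multiple of $\beta_t$ that is at least $\mu_t$. At time $t$, each task $\tau\le t$ is represented by the interval $[0,w_\tau)$, cut into *grains* of length $\beta_t$.

Each worker has a shelf of length $K+2$, cut into *cells* of length $\beta_t$. A cell holds at most one grain and has a price, initially zero. When $\beta_t$ decreases, cells and grains are subdivided, and the pieces inherit their prices and placements.

The auction repeats the following step until all grains are placed. An unplaced grain takes a cheapest cell among those of its task's eligible workers. It evicts the occupant, if any, and the price of that cell rises by one.

Task $t$ draws a uniform point $U_t\in[0,w_t)$ once. After each auction, its *home* $h_t$ is the worker holding the grain that contains $U_t$. Its *trail* $P_t$ is the set of all its homes so far. Ties in the auction are broken by a fixed rule, so the plan is a deterministic function of the instance.

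### 4.3 REPAIR AND ADMISSION PHASES

Each repair move increases the number of accepted tasks that are at home, so the loop ends. A task is only ever put on an eligible worker that is not full, so no budget is exceeded. After repair, two properties hold.

- **(R1)** Every accepted task is assigned to a worker in its trail.
- **(R2)** If an accepted task is away from home, its home is full.

### 4.4 COMPLEXITY ANALYSIS

By Lemma 2 in Appendix A, the auction for task $t$ takes at most $L\Delta/\beta_t=O(t^2K^2L\ln L)$ steps. Repair takes fewer than $t$ moves. The time per task is therefore polynomial in $t$, $K$, and $L$.

## 5 THEORETICAL ANALYSIS

### 5.1 COMPETITIVE RATIO OF THE AGA ALGORITHM

**Theorem 1.** *(Competitive Ratio) Suppose that the costs are 0-1, or that $K\ge9$. Then AGA accepts every task with probability at least $\alpha=p(1-1/\Delta)$.*

*Proof.* (Sketch of Proof) Starting from a full worker, follow its tasks to their homes. By (R2), this reaches a connected set of full workers whose homes received unusually many tasks. The probability of this decays like $\delta^n$ in the number $n$ of workers. The auction sends total mass at most $\Delta$ through any worker, so the weighted number of such sets is at most $(e\Delta)^{n-1}$. The complete proof is in Appendix A. □

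**Corollary 1.** *(Closed-Form Bounds) Let $B=\ln(2e\Delta)=\ln\ln L+2\ln K+O(1)$. For 0-1 costs, $K\,I(\alpha)\le B+3$. For general costs and $K\ge9$,*
$$K\,I(\alpha)\le B+O\big(\sqrt B+B/\sqrt K\big).$$
*In both cases $\alpha\ge1-O(\sqrt{B/K})$. All implied constants are absolute.*

*Proof.* Eq. (4) says that $\kappa I(p)=B+(1-p)(K+2-\kappa)$. For 0-1 costs this gives $KI(p)\le B+2$.

For general costs, put $y=KI(p)$. Since $K+2-\kappa\le3\sqrt K$, Eq. (2) gives $(\kappa/K)y\le B+3\sqrt{2y}$. As $\kappa/K\ge2/9$ and $B\ge1$, we get $y=O(B)$. Using $\kappa/K=1-O(K^{-1/2})$ then gives $y\le B+O(\sqrt B+B/\sqrt K)$.

Finally, $KI(\alpha)\le KI(p)-K\ln(1-1/\Delta)\le KI(p)+1$. The last claim follows from (2). □

### 5.2 TIGHTNESS OF THE COMPETITIVE RATIO

**Theorem 2.** *(Impossibility) There is an absolute constant $c>0$ with the following property. If a $\gamma$-competitive algorithm with $\gamma\in(0,1]$ exists at level arr, then $y=(K+1)I(\gamma)$ satisfies*
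$$(1+y)^{5/2}e^{y}\ \ge\ c\,\frac{\ln L}{\ln(2K)}.$$
*This holds even if costs are 0-1, all $|N_t|\le2$, and the sets $N_t$ are announced in advance.*

*Proof.* (Sketch of Proof) In each round, auxiliary workers share tasks with many blocks of primary workers. Only afterwards does the adversary reveal which blocks survive. Their tasks are a random sample of an auxiliary worker's tasks, so they occasionally overflow it, whatever the algorithm did. The overflow stays on the survivors and accumulates over the rounds. The complete proof is in Appendix B. □

### 5.3 OPTIMALITY OF THE AGA ALGORITHM

**Theorem 3.** *(Iterated-Logarithm Law) Let $L\to\infty$.*

*(i) If $K\to\infty$ and $\ln K=o(\ln\ln L)$, then*
$$K\,I\big(\alpha_{\rm arr}(L,K)\big)=(1+o(1))\ln\ln L.$$

*(ii) If $\ln\ln L\le K\le(\ln L)^C$ for a constant $C$, then*
$$1-\alpha_{\rm arr}(L,K)=\Theta_C\big(\sqrt{\ln\ln L/K}\big).$$

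*The guarantee $\alpha$ of AGA satisfies the same estimates.*

*Proof.* In both cases $\ln\ln(2K)=o(\ln\ln L)$. Theorem 2 and the continuity of $I$ give $(K+1)I(\alpha_{\rm arr})\ge(1-o(1))\ln\ln L$. Also $I(\alpha_{\rm arr})\le I(\alpha)$. Corollary 1 bounds $KI(\alpha)$ by $(1+o(1))\ln\ln L$ in case (i), and by $O_C(\ln\ln L)$ in case (ii). In case (ii) these values of $I$ are bounded, and on such a range $I(\gamma)=\Theta((1-\gamma)^2)$. □

### 5.4 THE THREE LEVELS OF OBSERVABILITY

Let $K_{\rm adv}$, $K_{\rm arr}$, and $K_{\rm none}$ be the least budgets for which a $\gamma$-competitive algorithm exists at the three levels, with no limit on running time.

**Theorem 4.** *(Value of Observability) Fix $\gamma\in(0,1)$. As $L\to\infty$,*
$$K_{\rm adv}\le\big\lceil(1-\gamma)^{-2}\big\rceil,\qquad K_{\rm arr}=(1+o(1))\frac{\ln\ln L}{I(\gamma)},\qquad K_{\rm none}=(1+o(1))\frac{\ln L}{I(\gamma)}.$$

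*Proof.* (Sketch of Proof) The first bound runs one magician per worker. The second follows from Corollary 1 and Theorem 2. For the third, thinning and a union bound over workers show that the budget suffices. With a smaller budget, too many ordinary workers look like a worker whose load has to spill over. The complete proof is in Appendix C. □

## 6 CONCLUSION

With separate budgets and deferred assignment, the three levels of cost observability require budgets of order $1$, $\ln\ln L$, and $\ln L$. The last two have the same leading constant. The means alone already give the full first-order benefit of seeing distributions on arrival.

Several cases are not settled here. For fixed $K$ and 0-1 costs, our bounds only place the optimal ratio between $\Omega_K((\ln L)^{-1/K})$ and $(\ln L)^{-1/(K+1)+o(1)}$. We do not determine the order of $1-\alpha_{\rm arr}$ when $K$ exceeds every power of $\ln L$. Our algorithm also does not cover worker-dependent costs or $K$-fold unions of general matroids.

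## References

S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43(2), 2014.

S. Alaei, M. Hajiaghayi, and V. Liaghat. The online stochastic generalized assignment problem. In *APPROX*, 2013.

N. Alon, N. Gravin, T. Pollner, A. Rubinstein, H. Wang, S. M. Weinberg, and Q. Zhang. A bicriterion concentration inequality and prophet inequalities for k-fold matroid unions. In *ITCS*, 2025.

Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 18(2), 1995.

J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures & Algorithms*, 2(4), 1991.

A. Bernstein, J. Holm, and E. Rotenberg. Online bipartite matching with amortized $O(\log^2n)$ replacements. In *SODA*, 2018.

D. P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*, 14, 1988.

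B. Bosek, D. Leniowski, P. Sankowski, and A. Zych. Online bipartite matching in offline time. In *FOCS*, 2014.

S. Dughmi, V. Livanos, and P. Nuti. Optimal contention resolution from samples. arXiv:2611.08673, 2026.

M. Feldman, O. Svensson, and R. Zenklusen. Online contention resolution schemes with applications to Bayesian selection problems. *SIAM Journal on Computing*, 50(2), 2021.

M. Feldman, O. Svensson, and R. Zenklusen. Nearly tight sample complexity for matroid online contention resolution. arXiv:2507.09507, 2025.

H. Fu, P. Lu, Z. G. Tang, A. Turkieltaub, H. Wu, J. Wu, and Q. Zhang. Oblivious online contention resolution schemes. In *SOSA*, 2022.

G. Gallego and R. Phillips. Revenue management of flexible products. *Manufacturing & Service Operations Management*, 6(4), 2004.

A. Gupta, A. Kumar, and C. Stein. Maintaining assignments online: Matching, scheduling, and flows. In *SODA*, 2014.

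D. Hathcock, B. Jin, K. Patton, S. Sarkar, and M. Zlatin. The online submodular assignment problem. In *FOCS*, 2024.

J. Jiang, W. Ma, and J. Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. In *SODA*, 2022.

E. Lee and S. Singla. Optimal online contention resolution schemes via ex-ante prophet inequalities. In *ESA*, 2018.

J. Naor, A. Srinivasan, and D. Wajc. Online dependent rounding schemes for bipartite matchings, with applications. In *SODA*, 2025.

B. Vöcking. How asymmetry helps load balancing. *Journal of the ACM*, 50(4), 2003.

R. Wu, W. Bao, B. Liang, and L. Ge. Online generalized magician's problem with multiple workers. In *UAI*, PMLR 286:4565–4596, 2025.

## A PROOF OF THEOREM 1

We use the following Chernoff bound. Let $Y$ be a sum of independent $[0,1]$ variables with $\mathbb EY\le pM$. For $v\in[0,1]$, convexity gives $p^{-v}\le1+(1/p-1)v$. Hence, for every real $a$,
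$$\Pr[Y\ge a]\le p^a\,\mathbb E\,p^{-Y}\le p^ae^{(1-p)M}.\tag{5}$$

### A.1 THE AUCTION

**Lemma 2.** *The total length of all placements ever made on one worker is at most $\Delta$. In particular, every auction ends. After the auction for task $t$, every worker $l$ satisfies*
$$\sum_{\tau\le t}\mu_\tau\Pr[h_\tau=l]\le K+2,\qquad\sum_{\tau\le t}\mu_\tau\Pr[l\in P_\tau]\le\Delta.\tag{6}$$

*Proof.* We have $w_\tau\le\mu_\tau+\beta_\tau$ and $\sum_\tau\beta_\tau\le\sum_{\tau\ge1}(\tau+1)^{-2}<1$. By (1), every set $W$ of workers therefore satisfies
$$\sum_{\tau:N_\tau\subseteq W}w_\tau\le(K+1)|W|.\tag{7}$$

Auction steps and subdivisions preserve three facts.

(a) A cell with positive price is occupied.

(b) If a grain of task $\tau$ occupies a cell of price $j$, then all cells of all workers in $N_\tau$ have price at least $j-1$.

(c) The prices of one worker's cells differ by at most one.

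Here (b) and (c) hold because a cheapest cell is always chosen and prices never fall.

At any moment, let $W_j$ be the set of workers whose cells all have price at least $j$. By (a) and (b), the shelves of $W_{j+1}$ are filled by grains of tasks with $N_\tau\subseteq W_j$. By (7),
$$(K+2)|W_{j+1}|\le(K+1)|W_j|.$$
Thus $|W_j|\le Le^{-j/(K+2)}$, and $W_j$ is empty for $j>(K+2)\ln L$. By (c), no price exceeds $1+(K+2)\ln L$.

The total length ever placed on a worker is the sum of length times price over its cells, so it is at most $\Delta$.

Finally, $w_\tau\Pr[h_\tau=l]$ is the length of task $\tau$ now on $l$. Likewise, $w_\tau\Pr[l\in P_\tau]$ is at most the length of task $\tau$ ever placed on $l$. Since $\mu_\tau\le w_\tau$, (6) follows. □

### A.2 WITNESSES

Fix a time $t$ and a worker $z$, and consider the state after the repair phase for task $t$. Whether $z$ is full is determined by the independent triples $(\xi_\tau,U_\tau,r_\tau)$ with $\tau<t$. Here $r_\tau$ is drawn even if $\tau$ is rejected. Only tasks $\tau<t$ are considered below.

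For the analysis, draw independent uniform variables $V_\tau\in(0,1]$. Call $\tau$ *live* if $\xi_\tau=1$ and $V_\tau\le r_\tau$. Tasks are live independently, with probabilities $p\mu_\tau$, and independently of all homes and trails.

**Definition 1.** *A witness is a tree rooted at $z$ on a set $H$ of workers, together with a live task $\tau_l$ for each $l\in H\setminus\{z\}$, such that:*

1. *the home of $\tau_l$ is $l$, and its trail contains the parent of $l$;*
2. *at least $\kappa|H|$ live tasks have their homes in $H$.*

The tasks $\tau_l$ are distinct because their homes are distinct.

**Lemma 3.** $\Pr[z\text{ is full}]\le2\Pr[\text{a witness exists}]$.

*Proof.* Condition on triples $(\xi_\tau,U_\tau,r_\tau)$ for which $z$ is full. We show that a witness exists with probability at least $1/2$ over the $V_\tau$.

Initially only $z$ is discovered. In step $i$, take a discovered worker $l$ that has not been processed. Reveal $V_\tau$ for the accepted tasks assigned to $l$, and let $X_i$ be the number of them that are live. Whenever one of these live tasks has an undiscovered home, discover that home with parent $l$ and record the task. Stop when all discovered workers are processed, and let $H$ be the set of these workers.

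By (R2), every discovered worker is full. By (R1), the first condition of Definition 1 holds. All tasks counted by the $X_i$ are distinct and have their homes in $H$. So we have a witness if $\sum_{i\le|H|}X_i\ge\kappa|H|$.

For 0-1 costs, a full worker holds exactly $K$ tasks of cost one, and all of them are live. Thus $X_i=K=\kappa$.

For general costs, condition on the earlier steps. Then $X_i$ is a sum of independent Bernoulli variables, and its mean $\nu_i\in(K-1,K]$ is the load of the worker being processed. For $\theta=2/\sqrt K$, the conditional expectation of $e^{\theta(\nu_i-X_i)}$ is at most
$$e^{\nu_i(\theta+e^{-\theta}-1)}\le e^{\theta^2K/2}=e^2.$$
Set $\nu_i-X_i=0$ after the process stops. If it stops at $|H|=n$ with $\sum_{i\le n}X_i<\kappa n$, then $\sum_{i\le n}(\nu_i-X_i)>2\sqrt K\,n$. By Markov's inequality, this has probability at most $e^{2n-4n}$. Summing over $n\ge1$ gives $1/(e^2-1)<1/2$. □

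**Lemma 4.** $\Pr[\text{a witness exists}]\le2\delta$.

*Proof.* Define
$$A(l',l)=\sum_{\tau<t}\mu_\tau\Pr[h_\tau=l,\ l'\in P_\tau].$$
By (6), $\sum_lA(l',l)\le\Delta$ for every $l'$.

Fix a tree on a set $H$ of $n$ workers, with parent map $\pi$, and fix distinct tasks $\tau_l$. The probability that these tasks are live and satisfy the first condition is
$$p^{n-1}\prod_{l\in H\setminus\{z\}}\mu_{\tau_l}\Pr[h_{\tau_l}=l,\ \pi(l)\in P_{\tau_l}].$$
The second condition then requires at least $\kappa n-(n-1)$ *other* tasks to be live with homes in $H$. This event is independent of the previous one. By (6), the number of such tasks has mean at most $p(K+2)n$. By (5), the event has probability at most
$$p^{\kappa n-(n-1)}e^{(1-p)(K+2)n}=p^{-(n-1)}\delta^n.$$
Summing over the tasks $\tau_l$, this tree contributes at most $\delta^n\prod_lA(\pi(l),l)$.

We now sum over trees with $n$ vertices. Give the root the label 1. The other vertices can be labeled by $2,\dots,n$ in $(n-1)!$ ways. There are $n^{n-2}$ trees on the labels $[n]$. For each of them, sum the product of the $A$-weights over all maps from labels to workers that send 1 to $z$. Removing leaves one at a time bounds this sum by $\Delta^{n-1}$. The total weight is therefore at most
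$$\frac{n^{n-2}}{(n-1)!}\Delta^{n-1}\le(e\Delta)^{n-1}.$$
By (4), a witness exists with probability at most $\sum_{n\ge1}\delta^n(e\Delta)^{n-1}=2\delta$. □

### A.3 COMPLETING THE PROOF

By Lemmas 3 and 4, each fixed worker is full with probability at most $4\delta\le1/\Delta$. The pair $(\xi_t,U_t)$ is independent of the loads after repair. So task $t$ is accepted with probability at least $p(1-1/\Delta)$. □

## B PROOF OF THEOREM 2

By Lemma 1, we may assume that every task of every instance is accepted with probability at least $\gamma$. Set
$$k=K+1,\qquad s=16k^2,\qquad x=K/s,\qquad m=\lceil s^2/\gamma\rceil,\qquad R=\Big\lfloor\frac{\ln(L/2)}{\ln m}\Big\rfloor.$$
Recall that $y=kI(\gamma)$. Below, $c_1$ and all implied constants are absolute.

### B.1 A SAMPLING ESTIMATE

Let $J$ be a uniformly random $s$-subset of $[m]$. For $0\le a\le m$, define
$$g(a)=\mathbb E\big(|J\cap[a]|-K\big)^+.$$

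**Lemma 5.** *There is $c_1>0$ such that every random variable $Z\in\{0,\dots,m\}$ with $\mathbb EZ\ge\gamma xm$ satisfies*
$$\mathbb E\,g(Z)\ge c_1\frac{\sqrt k\,e^{-y}}{1+y}.$$

*Proof.* By symmetry, for $a<m$,
$$g(a+1)-g(a)=\Pr\big[m\in J,\ |J\cap[a]|\ge K\big].$$
This is nonnegative and nondecreasing in $a$. Hence the linear interpolation of $g$ is convex and nondecreasing. From now on let $a=\lfloor\gamma xm\rfloor$. Jensen's inequality gives $\mathbb Eg(Z)\ge g(a)$.

Let $q_i=e^{-\gamma K}(\gamma K)^i/i!$. For $k\le i\le2k$,
$$\Pr\big[|J\cap[a]|=i\big]=\binom si\ \prod_{j=0}^{i-1}\frac{a-j}{m-j}\ \prod_{j=0}^{s-i-1}\frac{m-a-j}{m-i-j}.$$
We bound the three factors using $i^2\le s/4$, $\gamma xm\ge s$, and $m\ge s^2$.

- The first is at least $(s^i/i!)(1-i^2/s)\ge\frac34s^i/i!$.
- The second is at least $(\gamma x-i/m)^i\ge\frac34(\gamma x)^i$.
- Each term of the third is at least $1-a/(m-s)\ge1-u$, where $u=\gamma K/(s-1)$. So the third is at least
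$$e^{-su/(1-u)}\ge e^{-\gamma Ks/(s-k)}\ge e^{-\gamma K-1/4}.$$

Therefore $\Pr[|J\cap[a]|=i]\ge\frac25q_i$.

Since $k!\le e\sqrt k\,(k/e)^k$ and $(K/k)^k\ge1/4$,
$$q_k\ge\frac{\gamma^ke^{k(1-\gamma)}}{4e\sqrt k}=\frac{e^{-y}}{4e\sqrt k}.$$

Let $d=\lceil\sqrt{k/(1+y)}\,\rceil\le k$. For $k\le i<k+d$,
$$q_i/q_k\ge\gamma^{d-1}(1+d/K)^{-(d-1)}.$$
We claim that this is at least $e^{-7}$, which is clear for $d=1$. If $d\ge2$, then $I(\gamma)=y/k<1$, and (2) gives
$$\ln(1/\gamma)=I(\gamma)+1-\gamma\le3\sqrt{y/k}.$$
So $(d-1)\ln(1/\gamma)\le3$. Also $d(d-1)\le2k\le4K$. This proves the claim.

Consequently,
$$g(a)\ge\tfrac25e^{-7}q_k\sum_{i=k}^{k+d-1}(i-K)\ge\tfrac15e^{-7}q_kd^2.$$
The lemma follows from $d^2\ge k/(1+y)$. □

### B.2 THE INSTANCE

Start with $m^R$ *primary* workers, each forming a block of generation 0. Generation $j$ will have $m^{R-j}$ blocks, each an ordered list of $s^j$ primary workers. Round $j=1,\dots,R$ proceeds as follows.

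1. Divide the blocks of generation $j-1$ into groups of $m$.
2. For each group and each position in $[s^{j-1}]$, take $s$ new *auxiliary* workers. For each such worker $w$, present $m$ tasks, one per block of the group. That task is eligible for $w$ and for the block's worker in the given position. Its cost is Bernoulli($x$).
3. After all tasks of the round, choose a uniformly random set of $s$ blocks in each group, independently. Merge them into one block of generation $j$. The other blocks *retire*.

Finally, for each worker of the single block of generation $R$, present $K$ tasks of cost one that are eligible only for that worker.

All random choices can be made before the first task, so the adversary is oblivious. Round $j$ uses $m^{R-j}s^j$ auxiliary workers. The total number of workers is thus $\sum_{j=0}^Rm^{R-j}s^j\le2m^R\le L$.

Every outcome satisfies (1), as the following assignment shows.

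- A task whose block is chosen in its round goes to its auxiliary worker. Each auxiliary worker receives mean load $sx=K$.
- Any other task of a round goes to its primary worker. This happens only in the round in which that worker retires, and gives it mean load $sx=K$.
- The workers of the last block receive only their $K$ final tasks.

### B.3 ACCUMULATION OF OVERFLOW

For an auxiliary worker $w$, let $Z_w$ count the accepted tasks of cost one among its $m$ tasks. A decision is independent of that task's own cost, so $\mathbb EZ_w\ge\gamma xm$. Let $Y_w$ count those of the $Z_w$ tasks whose blocks are chosen. In any feasible assignment, at least $(Y_w-K)^+$ of them are on primary workers of the merged block.

Set $\phi=0$ on blocks of generation 0. If a block $Q$ is merged from $Q_1,\dots,Q_s$, define
$$\phi(Q)=\sum_{i=1}^s\phi(Q_i)+\sum_w(Y_w-K)^+,$$
where $w$ ranges over the $|Q|$ auxiliary workers of its group. Different auxiliary workers have disjoint tasks. So in any feasible assignment, the tasks of the rounds put load at least $\phi(Q)$ on $Q$.

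Let $f_j$ be the average of $\phi(Q)/|Q|$ over the blocks of generation $j$. The choice in step 3 is independent of everything that precedes it. Conditional on that history, the expectation of $f_j$ is therefore $f_{j-1}$ plus the average of $g(Z_w)$ over the auxiliary workers of round $j$. By Lemma 5,
$$\mathbb Ef_R\ge R\,c_1\frac{\sqrt k\,e^{-y}}{1+y}.$$

The final tasks add expected load at least $\gamma K$ per worker of the last block. Feasibility and (2) give
$$\mathbb Ef_R\le(1-\gamma)K\le\sqrt{2yk}.$$
Hence $R+1=O((1+y)^{3/2}e^y)$. Since $\ln(1/\gamma)\le1+y$, we also have $\ln m=O((1+y)\ln(2K))$. The claimed inequality now follows from $\ln(L/2)\le(R+1)\ln m$ and $L\ge3$.

To announce the eligible sets in advance, let round $j$ contain one task for every pair consisting of an auxiliary worker of that round and any primary worker, in a fixed order. Let the final phase contain $K$ tasks for every primary worker. Give cost zero to all tasks not used above. The distributions revealed in round $j$ depend only on earlier choices, so the proof is unchanged. □

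## C PROOF OF THEOREM 4

### C.1 DISTRIBUTIONS KNOWN IN ADVANCE

Alaei et al. [2013] prove the following. Suppose independent costs in $[0,1]$ have total mean at most $K$, and their distributions are revealed online. Then a magician can accept each with probability at least $1-K^{-1/2}$ while never spending more than $K$.

Compute a solution of (1), and route task $t$ independently to worker $l$ with probability $y_{t,l}$. Worker $l$ runs such a magician on the costs $r_t\mathbf 1\{t\text{ is routed to }l\}$. Accept $t$ if the magician of the worker to which it is routed accepts. That magician's decision is independent of the routing of $t$. So $t$ is accepted with probability at least $1-K^{-1/2}$.

### C.2 DISTRIBUTIONS REVEALED ON ARRIVAL

Fix $\eta>0$ and let $K=\lceil(1+\eta)\ln\ln L/I(\gamma)\rceil$. For large $L$, Corollary 1 gives $KI(\alpha)\le(1+o(1))\ln\ln L<KI(\gamma)$, so $\alpha>\gamma$. This proves the upper bound.

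In particular $K_{\rm arr}=O(\ln\ln L)$. Theorem 2 then gives $(K_{\rm arr}+1)I(\gamma)\ge(1-o(1))\ln\ln L$.

### C.3 DISTRIBUTIONS NEVER REVEALED

**Upper bound.** Fix $p\in(\gamma,1)$ and select each task independently with probability $p$. Accept a selected task if the previously accepted tasks, together with this task at cost one, have a feasible assignment.

For the analysis, route tasks independently according to a solution of (1). By (5), the earlier selected tasks routed to a given worker cost more than $K-1$ with probability at most $p^{K-1}e^{(1-p)K}=e^{-KI(p)}/p$. If this happens for no worker, a selected task is accepted. So every task is accepted with probability at least $p-Le^{-KI(p)}$.

For $K=\lceil(1+\eta)\ln L/I(p)\rceil$ and large $L$, this exceeds $\gamma$. Let $\eta\downarrow0$ and $p\downarrow\gamma$.

**Lower bound.** Suppose that every task is accepted with probability at least $\gamma$. Fix $\rho>1/\gamma$ and put $q=\lceil\rho\rceil$ and $k=K+1$.

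Following Fu et al. [2022], call $q$ workers *hubs* and the other $L-q$ workers *leaves*. For each leaf in turn, present a batch of $M$ tasks eligible for that leaf and all hubs. Choose $M$ so large that $x=K/M$ satisfies $\rho x\le1/2$ and $kx\le1$.

In instance $\sigma_0$, all costs are Bernoulli($x$). In instance $\sigma_i$, the costs in batch $i$ are Bernoulli($\rho x$) instead. All these instances satisfy (1).

Let $X_i$ be the accepted cost in batch $i$. Under $\sigma_i$, we have $\mathbb EX_i\ge\gamma\rho K$ and $X_i\le(q+1)K$. Hence
$$\Pr_{\sigma_i}[X_i>K]\ge\lambda:=(\gamma\rho-1)/q>0.$$

Under $\sigma_i$, the costs of the accepted tasks of batch $i$ can be read from an infinite independent Bernoulli($\rho x$) sequence. Let $A$ be the position of its $k$-th one. Then $\rho xA$ has mean $k$ and variance at most $k$. Put $b=\sqrt{2/\lambda}$ and
$$E_i=\{X_i>K,\ \rho xA\ge k-b\sqrt k\}.$$
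Chebyshev's inequality gives $\Pr_{\sigma_i}[E_i]\ge\lambda/2$.

The event $E_i$ is determined by the history up to the $k$-th observed unit cost in batch $i$. At that moment exactly $A$ tasks of the batch have been accepted. Rejected costs are never observed. So on $E_i$, the likelihood ratio of this history under $\sigma_0$ against $\sigma_i$ is
$$\rho^{-k}\Big(\frac{1-x}{1-\rho x}\Big)^{A-k}\ge\rho^{-k}e^{(\rho-1)x(A-k)}\ge e^{-kI(1/\rho)-b\sqrt k-\rho}.$$

Under $\sigma_0$, each batch with $X_i>K$ forces at least one unit onto the hubs, so there are at most $qK$ such batches. Therefore
$$(L-q)\,\frac\lambda2\,e^{-kI(1/\rho)-b\sqrt k-\rho}\le\sum_i\Pr_{\sigma_0}[E_i]\le qK.$$
As $L\to\infty$, this forces $K\ge(1-o(1))\ln L/I(1/\rho)$. Letting $\rho\downarrow1/\gamma$ completes the proof. □
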